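# The Optimal Homogeneous Covering for Sparse Histogram Aggregation at Large Quota or Small Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A server estimates the average of $n\ge2$ binary $k$-sparse vectors in dimension $d$, with $\ell_1$ distortion $D<k$ and failure probability $0<\delta<1$. For large $d$, it must learn a quota of $t=nk-\lfloor nD\rfloor$ active coordinates. Ye and Fan showed that users sharing one encoder need $\Lambda\log d+o(\log d)$ bits, where $\Lambda$ is the value of a nonconvex program over the law of the number of coordinates that a user reports. Which law is optimal, and how much can it save over the known ones?

We solve the program whenever $t\ge t_0$ or $\delta\le\delta_0$, for absolute constants that we do not compute. If $t>k$, the optimal policy mixes public silence with independent rounding between $\lfloor t/n\rfloor$ and $\lceil t/n\rceil$. If $t\le k$, silence is replaced by a law on $\{0,t\}$. An example with $t=4$ and $\delta=1/2$ shows that some restriction is necessary. For fixed $\delta$, the solution gives the sharp asymptotic cost of homogeneity as $t\to\infty$, and a fully polynomial approximation scheme. For all parameters, we also replace the remainder $o(\log d)$ by a term independent of $d$.

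## I. Introduction

Many distributed tasks begin by counting how many users hold each item. When the universe is large and each user holds few items, most of the communication is spent on item names. Ye and Fan [1] reduced the cost of this task to the problem of deciding how many names each user sends. That problem is easy if users can be given different roles. We study the case in which they cannot.

We use the model of [1]. There are $n\ge2$ users, and user $i$ holds $x_i\in\{0,1\}^d$ with $\|x_i\|_0\le k\le d$. It sends one string $M_i\in\{0,1\}^*$, using private randomness and free public randomness $R$. The server outputs an estimate $\hat u$ of $u=\frac1n\sum_ix_i$.

**Definition 1.** Let $0\le D<k$ and $0<\delta<1$. A protocol is *$(D,\delta)$-accurate* if $\mathbb P(\|\hat u-u\|_1\le D)\ge1-\delta$ on every input.

The cost of a protocol is the maximum over inputs of $\mathbb E\sum_i|M_i|$. A protocol is *homogeneous* if, given $R$, all users apply the same channel. Write $C_{hom}$ for the infimum cost of accurate homogeneous protocols, and $C_{het}$ for the infimum without this restriction.

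In the randomized covering scheme of [1], user $i$ draws a level $J_i\in\{0,\dots,k\}$ and lists $\min\{J_i,\|x_i\|_0\}$ active coordinates, at $\lceil\log d\rceil$ bits each. The average of the reported vectors is accurate whenever $S=\sum_iJ_i$ reaches the *quota*
$$t=nk-\lfloor nD\rfloor=qn+r,\qquad 0\le r<n.$$
A *mode* is a law $P$ on $\{0,\dots,k\}$ from which the levels are drawn independently. It has cost $\mu(P)=\mathbb ES$ and failure probability $\beta(P)=\mathbb P(S<t)$. A homogeneous policy picks a mode publicly, so the best policy has cost
$$\Lambda(\delta)=\min\{\mathbb E_R\,\mu(P_R):\ \mathbb E_R\,\beta(P_R)\le\delta\}.\tag{1}$$
If $r=0$, then $\Lambda(\delta)=(1-\delta)t$ [1, Theorem 4]. **We therefore assume $r\ge1$, except in Theorems 3 and 5.** In particular, $q+1\le k$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## II. Overview

### A. Prior Works and Existing Results

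Covering was introduced for sparse aggregation in [2]. For fixed $n,k,D,\delta$ and $d\to\infty$, Ye and Fan [1] proved
$$C_{het}=(1-\delta)t\log d+O(\log\log d),\qquad C_{hom}=\Lambda(\delta)\log d+o(\log d).$$
They evaluated $\Lambda$ when $r=0$, $t=1$, or $\delta=0$. Otherwise their lower bound is $(1-\delta)t$, and their upper bounds use a constant level or $\mathrm{Bin}(k,p)$ levels. They also gave a $(1+\varepsilon)$-approximation algorithm whose running time is exponential in $1/\varepsilon^2$.

Program (1) is an extremal problem for a sum with a given mean. For nonnegative real i.i.d. summands, Hoeffding and Shrikhande [3] solved the case of two terms. Łuczak, Mieczkowska and Šileikis [4] solved further cases through hypergraph matchings. Meester [5] studied bounded summands using Mattner's Lagrange conditions [6], and Elton [7] studied integer summands of mean one. For independent summands, see the recent results of Strack and Westermann [8] and Ling's proof of Samuels' conjecture [9].

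These works maximize the probability of a deviation from the mean. Here the main case has its mean above the quota, and the probability of falling below the quota is to be *minimized*. A real constant would make this probability zero, so the difficulty comes from integrality.

### B. Our Contributions

Our main result is a lower bound. If $t\ge t_0$ or $\delta\le\delta_0$, no policy improves on a mixture of two explicit two-point laws. Table I lists this result, its consequences, and a sharper converse for communication.

**Table I.** Comparison with [1]. Here $\Delta^*$ is defined in Section V.

| Quantity | Ye and Fan [1] | This paper | Our assumptions |
|---|---|---|---|
| Value of $\Lambda$ | Known if $r=0$, $t=1$ or $\delta=0$ | Formula (2) | $t\ge t_0$ or $\delta\le\delta_0$ |
| $\Lambda/(1-\delta)-t$ | At most $\min\{n-r,O(\sqrt{t\ln t})\}$ | $(1+o(1))\Delta^*$ | Fixed $\delta$, $t\to\infty$ |
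| $C_{hom}-\Lambda\log d$ | $o(\log d)$ | $O(nk\log(2nk/\delta))$ | $0<\delta<1$ |
| Running time in $1/\varepsilon$ | Exponential | Polynomial | Fixed $\delta$ |

The proof uses several known ideas. The supporting line for (1) and the counting of short strings come from [1]. Our first-order conditions are lattice versions of those in [5], [6]. We also use Feige's inequality [10], a standard change of measure, and the extraction of a binomial part from a lattice sum, as in [11]. Lemma 4 is a discrete counterpart of the familiar fact that a Gaussian convolution is nearly log-convex.

Section III gives the policies, and Section IV gives the lower bounds. Sections V and VI treat the cost of homogeneity and computation. Complete proofs are in the appendices.

## III. Upper Bounds via Rounding and Volunteering

There are two natural ways to keep $S$ close to $t$.

- In a *rounding mode*, each user takes level $q+1$ with probability $p$ and level $q$ otherwise. The cost is $n(q+p)$, and the success probability is $b(p)=\mathbb P(\mathrm{Bin}(n,p)\ge r)$.
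- In a *volunteer mode*, each user takes level $t$ with probability $x$ and level $0$ otherwise. The cost is $ntx$, and the success probability is $1-(1-x)^n$. The case $x=0$ is *silence*, and it is the only volunteer mode when $t>k$.

Using the first with public probability $\theta$ and the second otherwise gives the following bound.

**Lemma 1 (Two-mode upper bound).** We have $\Lambda(\delta)\le\Lambda^*(\delta)$, where
$$\Lambda^*(\delta)=\min\Big\{\theta n(q+p)+(1-\theta)ntx:\ \theta b(p)+(1-\theta)\big(1-(1-x)^n\big)\ge1-\delta\Big\}.\tag{2}$$
The minimum is over $\theta,p,x\in[0,1]$, with $x=0$ if $t>k$.

The case $t>k$ covers every distortion $D<k(1-1/n)$. There, (2) has only one free variable:
$$\Lambda^*(\delta)=(1-\delta)\min_{p:\ b(p)\ge1-\delta}\frac{n(q+p)}{b(p)}.\tag{3}$$

## IV. Lower Bounds on Communication

An optimal policy uses only modes that minimize
$$\Phi_\lambda(P)=\mu(P)+\lambda\beta(P)$$
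for one multiplier $\lambda\ge t$ (Lemma 5). We classify these minimizers when $\lambda$ is large.

**Theorem 1 (Optimal modes).** There is an absolute constant $\lambda_0$ such that, for all $n,k,t$ as above and all $\lambda\ge\lambda_0$, every minimizer of $\Phi_\lambda$ is a rounding mode or a volunteer mode.

*Proof sketch.* We first show that a minimizer other than a volunteer mode succeeds with probability close to one. Let $T$ be the sum of $n-1$ levels. If the support has diameter at least two, the first-order conditions give points $x_0<x_1$ in the left tail of $T$ with
$$\mathbb P(T=x_0)\ge1/\lambda\ge\mathbb P(T=x_1).$$
This alone is no contradiction, since a lattice sum need not be unimodal. However, comparison with rounding modes forces almost all the mass onto $\{q,q+1\}$. The resulting binomial part of $T$ makes its left tail grow too fast for these conditions to hold. When the mean level is very close to $q+1$, a factorial moment replaces the last step. ∎

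Taking $k=t-1$ gives a sharp form of Markov's inequality. If $t\ge\max\{\lambda_0,2\}$ and $J_1,\dots,J_n$ are i.i.d. on $\{0,\dots,t-1\}$, then
$$\mathbb P(S\ge t)\le\frac{\mathbb ES}{\lambda^*},\qquad \lambda^*=\min_{0<p\le1}\frac{n(q+p)}{b(p)}.$$
Indeed, $\lambda^*\ge t$, and silence and all rounding modes have $\Phi_{\lambda^*}\ge\lambda^*$.

**Theorem 2 (The homogeneous coefficient).** There are absolute constants $t_0$ and $\delta_0>0$ such that $\Lambda(\delta)=\Lambda^*(\delta)$ whenever $t\ge t_0$ or $\delta\le\delta_0$.

**Remark 1 (A restriction is necessary).** Let $k=2$, $D=2-4/n$ and $\delta=1/2$, so that $t=4$. For all large $n$, a law on $\{0,2\}$ mixed with silence costs less than $3.36$, whereas $\Lambda^*(1/2)>3.38$. Appendix B-C gives the calculation.

The next theorem transfers the value of $\Lambda$ to arbitrary protocols, with an error independent of the dimension.

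**Theorem 3 (Communication with a bounded remainder).** For all $n\ge2$, $1\le k\le d$, $0\le D<k$ and $0<\delta<1$,
$$C_{hom}=\Lambda(\delta)\log d+O\Big(nk\log\frac{2nk}{\delta}\Big),\qquad C_{het}=(1-\delta)t\log d+O\big(nk\log(2nk)\big),$$
with absolute implied constants.

*Proof sketch.* On success, the $nk$ largest coordinates of $\hat u$ contain at least $t$ of the users' items. We assign each message a level that depends only on its length. A rarely used length is rounded up to the next level. A frequently used length is rounded down, and its spare bits pay, at the rate set by $\lambda$, for the chance that the server finds an extra item. ∎

## V. The Sharp Cost of Homogeneity

Put $\rho=r/n$ and $v_0=r(n-r)/n$, so that $1/2\le v_0\le t$. For $\rho\le p<1$, let
$$I(p)=r\ln\frac{\rho}{p}+(n-r)\ln\frac{1-\rho}{1-p}.$$
Define $p^*\in(\rho,1)$ by $I(p^*)=\ln(t/\sqrt{v_0})$, and set $\Delta^*=np^*-r$.

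**Theorem 4 (Second-order term).** Fix $0<\delta<1$. Let $t\to\infty$, with $n$ and $k$ varying arbitrarily subject to $r\ge1$. Then
$$\Lambda(\delta)=(1-\delta)\big(t+(1+o(1))\Delta^*\big).$$
Moreover, $\Delta^*\le(1+o(1))\sqrt{t\ln t}$, and
$$\Delta^*\sim\begin{cases}\sqrt{v_0\ln(t^2/v_0)}&\text{if }\ln t=o(v_0),\\ \ln t&\text{if }r=o(\ln t)\text{ and }\ln t=o(n),\\ n-r&\text{if }n-r=o(\ln t).\end{cases}$$

The bound $O(\sqrt{t\ln t})$ of [1] is thus attained, with best constant one, when $t=o(n)$. When $t$ is of order $nk$, it is too large by a factor of order at least $\sqrt k$, because $v_0\le n/4$ and $\Delta^*<n$. If $nk\log(2nk)=o(\Delta^*\log d)$, Theorems 3 and 4 give
$$C_{hom}-C_{het}\sim(1-\delta)\Delta^*\log d.$$

## VI. Polynomial-Time Computation of the Optimal Covering

Algorithm 1 of [1] searches a grid whose dimension grows with $1/\varepsilon$. Theorem 2 replaces this grid by two one-dimensional grids, unless the number of levels is bounded by an absolute constant.

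**Theorem 5 (Fully polynomial approximation).** Fix $0<\delta<1$. For all $n,k,D$ and $0<\varepsilon<1$, a feasible policy of cost at most $(1+\varepsilon)\Lambda(\delta)$ can be found with $O(k+\varepsilon^{-c}\log(n+1))$ arithmetic operations, where $c$ is an absolute constant.

## VII. Conclusion

When the quota is large or the failure probability is small, rounding and volunteering solve the homogeneous covering program exactly. No homogeneous protocol saves more than a number of bits independent of $d$ over the resulting scheme. We have not computed $t_0$ or $\delta_0$, and the exponent in Theorem 5 depends on $t_0$. The exact value of $\Lambda$ for $t<t_0$ and $\delta>\delta_0$ remains open, and Remark 1 shows that other modes occur there.

## Appendix A. Auxiliary Results

We use one external probability result.

**Feige's inequality** [10, Theorem 1]. If $X_1,\dots,X_N$ are independent and nonnegative with means at most one, then for every $\gamma>0$,
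$$\mathbb P\Big(\sum X_i<\sum\mathbb EX_i+\gamma\Big)\ge\min\Big\{\frac\gamma{1+\gamma},\frac1{13}\Big\}.$$

Let $T$ be a sum of $n-1$ i.i.d. variables that are at least $m$ and have mean $y>m$. Shifting and rescaling gives
$$\mathbb P\big(T+m<ny-(y-m)/2\big)\ge1/13.\tag{4}$$

**Lemma 2 (Binomial estimates).** Let $\rho<p<1$, $\Delta=np-r$ and $B\sim\mathrm{Bin}(n,p)$. Then
$$\frac{\Delta^2}{2(v_0+\Delta)}\le\frac{\Delta^2}{2np(1-\rho)}\le I(p)=n\int_\rho^p\frac{x-\rho}{x(1-x)}\,dx\le\frac{\Delta^2}{np(1-p)},\tag{5}$$
$$\mathbb P(B<r)\le e^{-I(p)}\min\Big\{1,\frac{r(1-p)}{\Delta\sqrt{v_0}}\Big\}.\tag{6}$$
Also, $\mathbb P(\mathrm{Bin}(n,\rho)<r)\ge1/20$.

*Proof.* The lower bounds in (5) use $nx(1-x)\le np(1-\rho)\le v_0+\Delta$. The upper bound says that relative entropy is at most $\chi^2$-divergence.

The first bound in (6) is Chernoff's. For the second, use
$$\Delta\,\mathbb P(B<r)\le\mathbb E[np-B;B<r]=r(1-p)\mathbb P(B=r)$$
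and Stirling's bound $\mathbb P(B=r)\le e^{-I(p)}/\sqrt{2\pi v_0}$.

Finally, $X=\mathrm{Bin}(n,\rho)-r$ has mean zero, variance $v_0$, and $\mathbb EX^4\le3v_0^2+v_0\le5v_0^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v_0/5}$. By Cauchy–Schwarz, $\mathbb P(X<0)\ge(\mathbb E|X|/2)^2/v_0\ge1/20$. ∎

**Lemma 3 (Change of measure).** Let $A$ be an event determined by at most $n$ i.i.d. copies of a finitely supported variable $Y$. Let $h=h(Y)\ge0$ have mean one. If $A$ has probability at least $1/20$ when each copy is reweighted by $h$, then
$$-\ln\mathbb P(A)\le n\mathbb E[h\ln h]+6\sqrt{n\mathbb E(h-1)^2}+\ln45.$$

*Proof.* Under the reweighted law, the log-likelihood ratio has mean at most $n\mathbb E[h\ln h]$. Its variance is at most $n\mathbb E[h\ln^2h]\le n\mathbb E(h-1)^2$. By Chebyshev's inequality, it is bounded by the first two terms above on a part of $A$ of reweighted probability at least $1/20-1/36=1/45$. ∎

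**Lemma 4 (Sums with a binomial part).** Let $(W,N)$ be a finitely supported pair of random integers with $N\ge0$. Given this pair, let $B\sim\mathrm{Bin}(N,p')$, where $0<p'<1$, and put $T=W+B$. Write $H(x)=\mathbb P(T\le x)$ and $\eta(x)=\mathbb P(T=x)/H(x)$. If $H(x)>0$, then
$$\eta(x)-\eta(x+1)\le\frac3{p'(1-p')}\,\mathbb E\Big[\frac1{N+2}\Bigm|T\le x\Big].$$

*Proof.* First fix $N$. For integers $x\ge0$, put $\gamma_N(x)=\mathbb P(B\le x-1)/\mathbb P(B\le x)$. We claim that
$$\gamma_N(x+1)-\gamma_N(x)\le\frac3{(N+2)p'(1-p')}.\tag{7}$$
For $x>N$, the left side is zero. For $x=N$, it equals $p'^N$, and $(N+2)p'^{N+1}(1-p')\le1$.

For $x<N$, let
$$\alpha(i)=\frac{\mathbb P(B=i-1)}{\mathbb P(B=i)}=\frac{i(1-p')}{(N-i+1)p'}.$$
Then $\gamma_N(x)=\mathbb E[\alpha(B)\mid B\le x]$ and $1/\gamma_N(x+1)\ge\mathbb E[1/\alpha(B+1)\mid B\le x]$. Jensen's inequality gives $\gamma_N(x+1)\le\mathbb E[\alpha(B+1)\mid B\le x]$. For $i<N$,
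$$\alpha(i+1)-\alpha(i)\le\frac{3(1-p')(N+1)}{p'}\,\zeta(i),\qquad\zeta(i)=\frac1{(N-i+1)(N-i+2)}.$$
Since $\zeta$ increases,
$$\mathbb E[\zeta(B)\mid B\le x]\le\mathbb E\zeta(B)\le\frac1{(N+1)(N+2)(1-p')^2}.$$
This proves (7).

Averaging over $(W,N)$ gives
$$\frac{H(x-1)}{H(x)}=\mathbb E[\gamma_N(x-W)\mid T\le x],\qquad\frac{H(x+1)}{H(x)}\ge\mathbb E\Big[\frac1{\gamma_N(x+1-W)}\Bigm|T\le x\Big].$$
Apply Jensen's inequality to the second relation, and then use (7) and $\eta(x)=1-H(x-1)/H(x)$. ∎

**Lemma 5 (Supporting multiplier).** For $0<\delta<1$ and any $r$, there is $\lambda\in[t,nk/\delta]$ with $\min_P\Phi_\lambda(P)=\Lambda(\delta)+\lambda\delta$. An optimal policy almost surely uses minimizers of $\Phi_\lambda$.

*Proof.* The pairs $(\beta(P),\mu(P))$ form a compact set, and policies correspond to its convex hull. Thus the minimum in (1) is attained, and $\Lambda$ is convex on $[0,1]$. We have $\Lambda(0)\le nk$ and $\Lambda(1)=0$, and Markov's inequality gives $\Lambda(\delta)\ge(1-\delta)t$.

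Hence a subgradient $-\lambda$ at $\delta$ satisfies $t\le\lambda\le nk/\delta$. Every mode has $\Phi_\lambda\ge\Lambda(\beta)+\lambda\beta\ge\Lambda(\delta)+\lambda\delta$. Under an optimal policy, the average of $\Phi_\lambda$ is at most this value. ∎

## Appendix B. Omitted Proofs in Section IV

### A. Proof of Theorem 1

If $\lambda\le t$, then $\Phi_\lambda-\lambda=\mathbb E[S-\lambda\mathbf 1\{S\ge t\}]\ge0$. Silence attains equality, and equality forces $S\in\{0,t\}$. A nonconstant level gives $S$ at least three values, and $n\nmid t$. So silence is the only minimizer. From now on, assume $\kappa:=\lambda-t>0$.

**Step 1: Conditions satisfied by a minimizer.** Let $J$ have a minimizing law, and put
$$\phi(s)=s-t+\lambda\mathbf 1\{s<t\},\qquad V=\mathbb E\phi(S)=\Phi_\lambda-t,\qquad T=J_1+\dots+J_{n-1}.$$
Note that $\phi(s)=s+\kappa$ for $s<t$. No level exceeds $t$, since truncation would lower the cost without affecting success.

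Moving a small mass to level $j$ changes $\Phi_\lambda$ at rate $n(\mathbb E\phi(T+j)-V)$, and these rates average to zero. Hence
$$\mathbb E\phi(T+j)\ge V\quad(0\le j\le k),\qquad\text{with equality on the support}.\tag{8}$$

We need three upper bounds on $V$, the last for large $\lambda$:
$$V\le\kappa,\qquad V\le n-r-\frac1{2\lambda},\qquad V^2\le\lambda(\ln\lambda+3).\tag{9}$$
The first follows from silence and is equivalent to $\mu\le\lambda\mathbb P(S\ge t)$. For the second, use rounding with $n(1-p)=1/\lambda$. Failure requires at least two users at level $q$, so it has probability at most $1/(2\lambda^2)$.

For the third, let $\Delta=\sqrt{\lambda\ln\lambda}$. If $\Delta\ge n-r$, the second bound suffices. Otherwise use rounding with $np=r+\Delta$. Since $r(1-p)\le v_0\le\lambda$, (5) and (6) give
$$V\le\Delta+\frac{\lambda^{3/2}}\Delta e^{-\Delta^2/(2\lambda+2\Delta)}=\sqrt{\lambda\ln\lambda}+(1+o(1))\sqrt{\lambda/\ln\lambda}.$$

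Suppose the theorem is false. Then there is a sequence of instances with $\lambda\to\infty$, each with a minimizer that is neither a rounding mode nor a volunteer mode. All asymptotic notation below refers to this sequence, and we pass to subsequences freely. Let $m$ and $M$ be the least and greatest points of the support.

**Step 2: The probability $F:=\mathbb P(T+m<t)$ tends to zero.** By (8), $F\le V/\kappa$. We may therefore assume $\kappa=O(V)$. Then $t\sim\lambda$ and $V=o(t)$.

Since $\phi(s)\ge\operatorname{dist}(s,\{0,t\})$, every support point $j$ satisfies
$$\operatorname{dist}(j-m,\{0,\pm t\})\le\mathbb E\phi(T+j)+\mathbb E\phi(T+m)=2V.$$

Suppose first that $M-m\le2V$. Then $\operatorname{Var}S\le2V\mu$, where $0<\mu\le\lambda$. If $\mu\le t/2$, Chebyshev's inequality gives $\mathbb P(S\ge t)\le8V\mu/t^2<\mu/\lambda$, contrary to (9). Thus $\mathbb E(T+m)\ge t/2-2V$, and Chebyshev's inequality gives $\mathbb P(T+m<t/4)\to0$. Also, $\mathbb P(t/4\le T+m<t)\le4V/t$ by (8). So $F\to0$.

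It remains to exclude $M-m\ge t-2V$. In this case $m\le2V$, and each support point is either *low* (at most $4V$) or *high* (at least $t-2V$). Let $W$ be the sum of the low levels among the $n$ users. Put $w=\mathbb EW$ and $a=n\mathbb P(J\text{ is high})$, and write the least high level as $t-s$.

Applying (8) at $M$ gives $\mathbb ET\le3V$. Hence $\mu\le6V$, $w\le6V$ and $a=O(V/t)$. Applying it at $t-s$ gives $\mathbb P(T<s)\le V/(t-2V)$. Since $T\le W$ unless some level is high,
$$w\ge(1-o(1))s.$$
Moreover, $\mu\ge w+a(t-s)$, and
$$\mathbb P(W\ge t)\le\mathbb EW^2/t^2\le(4Vw+w^2)/t^2\le10Vw/t^2.$$
Substituting into $\Phi_\lambda-\lambda=\mu-\lambda\mathbb P(S\ge t)$ gives
$$\Phi_\lambda-\lambda\ge\Big\{at-\lambda\big[1-(1-a/n)^n\big]\Big\}+\big(1-O(V/t)\big)w+\lambda\mathbb P(\text{some level is high},\ S<t).\tag{10}$$

If $t\le k$, the term in braces is the value of $\Phi_\lambda-\lambda$ at a feasible volunteer mode. Minimality forces $w=0$, and then $s=0$. The minimizer is thus a volunteer mode, a contradiction.

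If $t>k$, then $s\ge1$, so $w\ge1-o(1)$. The last event in (10) occurs whenever one level is high and all others are zero. The left side of (10) is nonpositive, and $\lambda a^3\to0$. Bonferroni's inequality therefore gives
$$\kappa a\ge\frac{n-1}{2n}\lambda a^2+\big(1-O(V/t)\big)w+\lambda a\Big(1-\frac{w+a}n\Big)_+^{n-1}-o(1).$$
In particular, $1/2\le\kappa a=O(V^2/t)=O(\ln\lambda)$. It follows that $w=O(\ln\lambda)$ and $n>V=\Omega(\sqrt t)$. Using $w+ce^{-w}\ge1+\ln c$ for $c>0$, we obtain
$$\kappa a\ge\frac{\lambda a^2}2+w+(1-o(1))\lambda ae^{-w}-o(1)\ge\frac{\lambda a^2}2+\ln(\lambda a).$$

Now $V\ge\kappa\mathbb P(S<t)\ge\kappa(1-6V/t)$. By (9), $\kappa\le K\sqrt\lambda$ with $K=\sqrt{\ln\lambda+4}$. For $y=a\sqrt\lambda$, we conclude that
$$y\ge\frac1{2K},\qquad\frac{(y-K)^2}2+\ln y\le2.$$
If $y\le K/2$, the last left side is at least $K^2/8-\ln(2K)$. Otherwise it is at least $\ln(K/2)$. Both tend to infinity, a contradiction. This completes Step 2.

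**Step 3: Bounds on $F$ from both sides.** Replace $J$ by $Y=J-q$, and shift $S,T,m,M$ accordingly. The quota becomes $r$, and $F=\mathbb P(T+m<r)$. Put
$$p=\mathbb EY,\quad\Delta=np-r,\quad\ell=\lambda\beta,\quad\xi=p-m,\quad\sigma^2=\operatorname{Var}S,\quad v=np(1-p).$$
Condition (8) becomes
$$\lambda\mathbb P(T+j<r)\ge\ell+p-j\quad(m\le j\le M),\qquad\text{with equality on the support}.\tag{11}$$
In particular,
$$M\le p+\ell,\qquad\lambda F=\ell+\xi.\tag{12}$$

Since $\Delta+\ell=V<n-r$, we have $p<1$. Thus $m\le0$ and $\ell>0$. Also $\xi>0$, since otherwise $F=1$. Comparing (4) with $F\to0$ gives
$$0<\xi<2\Delta.\tag{13}$$
So $\rho<p<1$ and $M\ge1$. As the law is not a rounding mode, $M-m\ge2$.

Integrality gives $\mathbb EY(Y-1)\ge0$, so $\sigma^2\ge v$. By symmetry and the equalities in (11),
$$\lambda\,\mathbb E[np-S;S<r]=n\mathbb E[(p-Y)(\ell+p-Y)]=\sigma^2.$$
Therefore
$$\ell\le\sigma^2/(\Delta+1).\tag{14}$$

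Consider any reweighting of $Y$ with mean $\rho$. By (4), it gives the event $\{T+m<r\}$ probability at least $1/13$, so Lemma 3 applies to $F$. One such reweighting is $h=1-\Delta(Y-p)/\sigma^2$, which is nonnegative by (12) and (14). Since $\mathbb E[h\ln h]\le\mathbb E(h-1)^2$, it gives
$$-\ln F\le\Delta^2/\sigma^2+6\Delta/\sigma+\ln45.$$
Because $F\to0$,
$$\Delta/\sigma\to\infty,\qquad-\ln F\le2\Delta^2/\sigma^2.\tag{15}$$

For the opposite bound, let $0<\epsilon\le1/2$. Let $\beta'$ be the failure probability of rounding with parameter $p-\epsilon\xi/n$, which exceeds $\rho$ by (13). Minimality gives $\Delta+\ell\le\Delta-\epsilon\xi+\lambda\beta'$. By (12),
$$F\le\epsilon^{-1}\,\mathbb P\big(\mathrm{Bin}(n,p-\epsilon\xi/n)<r\big).\tag{16}$$

We may assume that either $\Delta=O(v)$ or $\Delta/v\to\infty$.

**Step 4: The case $\Delta=O(v)$.** Put $z=\Delta/\sqrt v$. By (15), $z\to\infty$. Also $z^2=O(v)=O(n)$, so $v,n\to\infty$. Since $1-\rho=O(1-p)$, (5) gives $I(p)\asymp z^2$.

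Take $\epsilon=1/z$ in (16). By (13), $\epsilon\xi/n\le2\epsilon p$, so the integral in (5) gives
$$I(p)-I(p-\epsilon\xi/n)\le\frac{\epsilon\xi\Delta}{(1-2\epsilon)v}=O(z).$$
By (6), it follows that
$$-\ln F\ge I(p)-O(z).\tag{17}$$
Together with (14) and (15), this gives $\sigma^2=O(v)$ and $\ell=O(v/\Delta)$.

We next show that $Y$ is nearly Bernoulli. Write
$$\mathbb E[Y\mid Y\le0]=-\alpha_0,\qquad\mathbb E[Y\mid Y\ge1]=1+\alpha_1,$$
where $\alpha_0,\alpha_1\ge0$. Then $\mathbb P(Y\ge1)=(p+\alpha_0)/(1+\alpha_0+\alpha_1)$. Choose a reweighting $h$ that is constant on each of these two events and moves the mean to $\rho$. It satisfies
$$n\mathbb E(h-1)^2=\frac{n(p-\rho)^2}{(p+\alpha_0)(1-p+\alpha_1)}\le z^2,$$
$$n\mathbb E[h\ln h]=n\int_\rho^p\frac{(x-\rho)\,dx}{(x+\alpha_0)(1-x+\alpha_1)}\le\frac{I(p)}{(1+\alpha_0/p)(1+\alpha_1/(1-\rho))}.$$
Lemma 3 and (17) force $\alpha_0=o(p)$ and $\alpha_1=o(1-p)$. By Markov's inequality on each of the two events,
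$$\mathbb P(Y=0)\sim1-p,\qquad\mathbb P(Y=1)\sim p.\tag{18}$$

Let $N$ count the summands of $T$ that lie in $\{0,1\}$. Given $N$ and the sum of the other summands, these contribute a $\mathrm{Bin}(N,p')$ variable. By (18), $p'(1-p')\sim p(1-p)$. Use the notation of Lemma 4, and put $f(x)=\mathbb P(T=x)$.

Set $x_0=r-M$ and $x_1=r-m-1$, so that $x_1>x_0$. Applying (11) at $M-1$, $M$, $m$ and $m+1$ gives
$$\lambda f(x_0)\ge1\ge\lambda f(x_1),\qquad\lambda H(x_0-1)\le\ell,\qquad\lambda H(x_1)=\ell+\xi.\tag{19}$$

By (12), (13) and (15), $\lambda\le3ne^{2z^2}=e^{O(n)}$. By (18),
$$\mathbb P\big(N<(n-1)/2\big)\le2^n\,\mathbb P(Y\notin\{0,1\})^{(n-1)/2}=e^{-\omega(n)}.$$
For $x\ge x_0$ we have $H(x)\ge1/\lambda$, and hence $\mathbb E[1/(N+2)\mid T\le x]\le3/n$. Lemma 4 now gives
$$\eta(x+1)\ge\eta(x)-10/v\qquad(x\ge x_0).\tag{20}$$

Choose an integer $\tau\ge\ell+1$ with $\tau\asymp v/\Delta$, and let $y=\lfloor v/(20\tau)\rfloor$. Then $y/\tau\asymp v/\tau^2\asymp z^2$. By (19), $\eta(x_0)\ge1/\tau$. By (20), $\eta\ge1/(2\tau)$ throughout $[x_0,x_0+y]$.

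The inequality $f(x+1)>f(x)$ is equivalent to $\eta(x)\eta(x+1)>\eta(x)-\eta(x+1)$. Since $1/(4\tau^2)>10/v$, the function $f$ strictly increases on $[x_0,x_0+y]$. By (19), we must have $x_1>x_0+y$.

We also have $\lambda H(x_0+\tau)\ge\tau$. Each further step in the interval multiplies $H$ by $1/(1-\eta)\ge e^{1/(2\tau)}$. Therefore
$$\ell+\xi=\lambda H(x_1)\ge\tau e^{(y-\tau)/(2\tau)}=\tau e^{\Omega(z^2)}.$$
But $\ell+\xi\le\tau+2\Delta=O(\tau z^2)$, a contradiction.

**Step 5: The case $\Delta/v\to\infty$.** Since $\Delta<np$, we have $p\to1$. Put
$$g=n(1-p),\qquad s=n-r+1,\qquad\epsilon=g/s.$$
Then $2\le s\le n$, $\Delta=s-1-g$ and $\epsilon\to0$. By (13), $g+\epsilon\xi\le3g$. A rounding mode fails only if at least $s$ users take the lower level, so (16) gives
$$F\le\epsilon^{-1}\frac{(3g)^s}{s!}\le\epsilon^{-1}(3e\epsilon)^s\le(9e^2\epsilon)^{s-1}.\tag{21}$$
By (15), $\sigma^2=o(\Delta)$. Then (14) gives $\ell\to0$, and (12) gives $M=1$.

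Let $Z=1-Y\ge0$ and $\nu_j=n\mathbb P(Z=j)$, so that $\sum_jj\nu_j=g$. The greatest value of $Z$ is $j^*=1-m$. It satisfies $2\le j^*\le2s$ and $\xi\le j^*$. In this notation,
$$\beta=\mathbb P(Z_1+\dots+Z_n\ge s),\qquad F=\mathbb P(Z_1+\dots+Z_{n-1}\ge s-j^*).$$

We claim that $\sum_{j\ge2}j^2\nu_j=o(g)$. Otherwise there is a constant $0<c\le1$ such that, along a subsequence, some $j\ge2$ has $\nu_j\ge cg/j^4$. Put $i=\lfloor(s-1)/j\rfloor$ and $\theta=c\epsilon/(2j^4)$. Then $ij\ge s-j^*$ and $\theta i/(n-1)\le\nu_j/n$, so
$$F\ge\mathbb P\Big(\mathrm{Bin}\big(n-1,\tfrac{\theta i}{n-1}\big)\ge i\Big)\ge\theta^ie^{-2\theta i}\ge(\theta/e)^i.$$
Hence
$$-\ln F\le\frac{s-1}j\ln\frac{2ej^4}{c\epsilon}\le(s-1)\Big(\frac12\ln\frac1\epsilon+O(1)\Big).$$
This contradicts (21) and proves the claim.

It follows that $\nu_1\sim g$ and $\sigma^2\le(1+o(1))g$. By (14), $\ell\le(1+o(1))\epsilon$. Let $U$ count the users with $Z_i=1$. The equality in (11) at $j=0$ gives
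$$\bar U:=\mathbb E[U\mid S<r]=\nu_1\frac{\ell+p}\ell\ge(1-o(1))s.$$

Take $j=\min\{j^*,\max\{2,\lfloor s/2\rfloor\}\}$. Then $2\le j\le s$, $j-1\le s/2$ and $j^*\le5j$. The falling factorial $(U)_j$ is at least $(U-j+1)_+^j$, which is convex in $U$. So
$$\beta(\bar U/3)^j\le\mathbb E[(U)_j;S<r]=(n)_j\Big(\frac{\nu_1}n\Big)^j\mathbb P(Z_1+\dots+Z_{n-j}\ge s-j)\le\nu_1^jF.$$
Thus $F/\beta\ge(6\ell)^{-j}$. However, (12) gives $F/\beta=1+\xi/\ell\le6j/\ell$. Together these imply $(6\ell)^{-(j-1)}\le36j$, which is impossible for $j\ge2$ and $\ell\to0$. ∎

### B. Proof of Theorem 2

Take $\lambda$ from Lemma 5, and put $t_0=\lambda_0$. If $t\ge t_0$, then $\lambda\ge\lambda_0$.

To handle small $\delta$, we show that every minimizer has
$$\beta\ge\min\{4^{-\lambda},1/(4\lambda^3)\}.$$
If $\lambda=t$, the minimizer is silence, so assume $\lambda>t$. If $n\ge2\lambda$, then $\mu\le\lambda$ gives
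$$\beta\ge\mathbb P(S=0)\ge(1-\lambda/n)^n\ge4^{-\lambda}.$$
If $n<2\lambda$, either $\beta=1$ or the support contains a level $j\ge q+1$. In the latter case, (8) and the second bound in (9) give
$$\lambda\beta\ge j-\mathbb EJ\ge\frac1{2n\lambda}>\frac1{4\lambda^2}.$$
Choose $\delta_0=\frac12\min\{4^{-\lambda_0},1/(4\lambda_0^3)\}$. Then $\delta\le\delta_0$ also forces $\lambda\ge\lambda_0$.

By Theorem 1, an optimal policy uses only rounding and volunteer modes. It remains to show that one of each suffices. Among volunteer modes, $\Phi_\lambda=ntx+\lambda(1-x)^n$ is strictly convex, so there is at most one minimizer.

Among rounding modes, the derivative of $\Phi_\lambda$ is $n-\lambda b'(p)$. The function $b'(p)\propto p^{r-1}(1-p)^{n-r}$ is strictly log-concave, so $\Phi_\lambda$ has at most one local minimum in $(0,1]$. The endpoint $p=0$ has value $nq+\lambda$, and can be a minimizer only when it is silence. The optimal policy is therefore feasible in (2). ∎

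### C. The Calculation in Remark 1

Take level $2$ with probability $1.8/n$ and level $0$ otherwise. The cost is $3.6$, and the success probability tends to $1-2.8e^{-1.8}>0.537$. Mixing with silence gives $\Lambda(1/2)<1.8/0.537<3.36$ for large $n$.

Let $N_y$ be Poisson with mean $y$. By (3) and Poisson convergence,
$$\Lambda^*(1/2)\ge\tfrac12\min_{y>0}\frac y{\mathbb P(N_y\ge4)}-o(1).$$
At the minimum, $\mathbb P(N_y\ge4)=y\mathbb P(N_y=3)$. The ratio of the left side to the right side increases with $y$. At $y=4.87$, the two sides are $0.716\ldots$ and $0.719\ldots$, so the minimizer exceeds $4.87$. The minimum is therefore at least $1/\mathbb P(N_{4.87}=3)>6.76$.

### D. Proof of Theorem 3

Covering gives $C_{hom}\le\Lambda(\delta)\lceil\log d\rceil$ and $C_{het}\le(1-\delta)t\lceil\log d\rceil$ [1]. We prove the lower bounds.

In the homogeneous model, take $\lambda$ from Lemma 5 and put $A=\Lambda(\delta)$. In the heterogeneous model, put $\lambda=t$ and $A=(1-\delta)t$. Then
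$$\mathbb E\sum_iJ_i+\lambda\mathbb P\Big(\sum_iJ_i<t\Big)\ge A+\lambda\delta\tag{22}$$
holds for all i.i.d. levels in the first model, and for all levels in the second.

Let $L=\log(d/(nk^2))$ and $\Gamma=\log(8k\lambda)\ge3$. If $L<4\Gamma$, then $A\log d$ is already within the claimed remainder. So assume $L\ge4\Gamma$.

Give the users independent uniform $k$-subsets $X_i$ of the coordinates. Condition on $R$, including in it any randomness of the server. Let $\mathcal L$ be the set of the $nk$ largest coordinates of $\hat u$, with ties broken by a fixed rule. Put $K_i=|X_i\cap\mathcal L|$.

Since $|\operatorname{supp}u|\le nk$, each $a\in\operatorname{supp}u\setminus\mathcal L$ can be paired with a distinct $a'\in\mathcal L\setminus\operatorname{supp}u$. As $\hat u(a')\ge\hat u(a)$, the errors at $a$ and $a'$ sum to at least $u(a)$. Thus
$$\|\hat u-u\|_1\ge k-\frac1n\sum_iK_i,$$
and success implies $\sum_iK_i\ge t$.

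The other messages are independent of $(X_i,M_i)$. Once they are fixed, each value of $M_i$ determines $\mathcal L$. A fixed list meets $X_i$ in at least $j$ points with probability at most $\binom{nk}j(k/d)^j\le2^{-jL}$. Summing over the strings of length $l$ gives
$$\mathbb P(|M_i|=l,\ K_i\ge j)\le2^{l-jL}.\tag{23}$$

We now define $J_i$ as a function of $l=|M_i|$. Put $w_l=\mathbb P(|M_i|=l)$. If $l\ge kL$, set $J_i=k$. Otherwise, write $l=jL-g$ with $1\le j\le k$ and $0<g\le L$. Round up to $J_i=j$ if $w_l\le2\lambda2^{-g}$, and down to $J_i=j-1$ if not. We claim that
$$\mathbb E|M_i|-L\,\mathbb EJ_i-\lambda L\,\mathbb P(K_i>J_i)\ge-\Gamma-2.\tag{24}$$

By (23), the contribution of length $l$ to the left side is bounded as follows.

- If $l\ge kL$, it is nonnegative.
- If $l$ is rounded up, it is at least $-w_lg-\lambda L2^{-g-L}$.
- If $l$ is rounded down, it is at least $w_l(L-g)-\lambda L2^{-g}$. This is nonnegative when $g\le L/2$, and at least $-\lambda L2^{-g}$ otherwise.

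For each $j$, the values of $g$ are spaced one apart. The exponentially small losses therefore total at most $4k\lambda L2^{-L/2}\le1$. The remaining loss is
$$\sum_{l\text{ rounded up}}w_lg\le\Gamma+\sum_{l:\,g>\Gamma}2\lambda2^{-g}(g-\Gamma)\le\Gamma+8k\lambda2^{-\Gamma}=\Gamma+1.$$
This proves (24).

If $\sum_iJ_i<t$, then either the protocol fails or some $K_i>J_i$. In the homogeneous model, the $J_i$ are i.i.d. given $R$. Summing (24) and applying (22) gives
$$\sum_i\mathbb E[|M_i|\mid R]+\lambda L\,\mathbb P(\text{failure}\mid R)\ge L(A+\lambda\delta)-n(\Gamma+2).$$
Averaging over $R$ shows that the cost is at least $A\log d-A\log(nk^2)-n(\Gamma+2)$. The bound $A\le nk$ and the choice of $\lambda$ finish the proof. ∎

## Appendix C. Omitted Proofs in Section V

*Proof of Theorem 4.* Put $I^*=\ln(t/\sqrt{v_0})\asymp\ln t$. By (5),
$$\Delta^*\le\sqrt{2v_0I^*}+2I^*.\tag{25}$$
The function $v\ln(t^2/v)$ increases on $(0,t]$ for $t\ge3$. Hence $\Delta^*\le(1+o(1))\sqrt{t\ln t}$.

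For the upper bound, let $\beta^*$ be the failure probability of rounding with parameter $p^*$. By (6), (5) and $r\le np^*$,
$$\beta^*\le\frac{r(1-p^*)}{t\Delta^*}\le\frac{\Delta^*}{tI^*}.$$
Mixing this mode with silence gives a feasible policy of cost
$$(1-\delta)\frac{t+\Delta^*}{1-\beta^*}=(1-\delta)\big(t+(1+o(1))\Delta^*\big).$$

For the lower bound, fix $0<\epsilon<1$, and put $\kappa=(1-\epsilon)\Delta^*$ and $\lambda=t+\kappa$. Let $\beta_1$ be the failure probability of rounding with parameter $p_1=(r+\kappa)/n$.

Convexity gives $I(p_1)\le(1-\epsilon)I^*$. Since $1-p_1\ge\epsilon(1-\rho)$, (5) gives $\kappa^2/(np_1(1-p_1))\le2I^*/\epsilon$. Reweight the parameter from $p_1$ to $\rho$. Lemmas 2 and 3, followed by (25), give for large $t$
$$t\beta_1\ge\sqrt{v_0}\,e^{\epsilon I^*-O(\sqrt{I^*})}\ge\kappa.$$

A rounding mode with $\Delta=np-r$ has $\Phi_\lambda-\lambda=\Delta-\kappa+\lambda\beta$. This is clearly nonnegative if $\Delta\ge\kappa$. It is also nonnegative in the remaining ranges:

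- If $0\le\Delta<\kappa$, then $\lambda\beta\ge t\beta_1\ge\kappa$.
- If $-t/40\le\Delta<0$, then $\beta\ge1/20$ and $\kappa=o(t)$.
- If $\Delta<-t/40$, then $\operatorname{Var}S\le\mu$ gives $\lambda\mathbb P(S\ge t)\le1600\lambda\mu/t^2\le\mu$.

A volunteer mode with $a=nx\ge2$ has $\Phi_\lambda\ge2t>\lambda$. If $a<2$, then $(1-a/n)^n\ge(1-a/2)^2$, so
$$\Phi_\lambda-\lambda\ge-\kappa a+\lambda a^2/4\ge-\kappa^2/\lambda.$$
By Theorem 1, every mode has $\Phi_\lambda\ge\lambda-\kappa^2/\lambda$. Averaging over an optimal policy gives $\Lambda(\delta)\ge(1-\delta)(t+\kappa)-o(\kappa)$. Now let $\epsilon\to0$.

It remains to evaluate $\Delta^*$ in the three regimes. If $\ln t=o(v_0)$, then $\Delta^*=o(v_0)$ by (25). The integral in (5) is then asymptotic to $(\Delta^*)^2/(2v_0)$. For the other two regimes, write
$$I^*=-r\ln\Big(1+\frac{\Delta^*}r\Big)-(n-r)\ln\Big(1-\frac{\Delta^*}{n-r}\Big).$$
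If $r=o(\ln t)$ and $\ln t=o(n)$, then $I^*\sim\ln t$ and $\Delta^*=O(\ln t)$. The first term is $o(\ln t)$, and the second is asymptotic to $\Delta^*$. If $n-r=o(\ln t)$, the identity forces $\Delta^*/(n-r)\to1$. ∎

## Appendix D. Omitted Proofs in Section VI

*Proof of Theorem 5.* For fixed $\delta$, we use the following facts from [1, Theorem 6 and its proof].

1. If $t\ge64\lceil\log(8/(\varepsilon\delta))\rceil/\varepsilon^2$, an explicit $(1+\varepsilon)$-optimal policy can be written down in $O(k)$ operations.
2. If $t$ is bounded by a constant, Algorithm 1 of [1] finds such a policy from $O(1/\varepsilon)^t$ candidate modes.
3. Every mode of an optimal mixture has cost at most $B=(4t+8\lceil\log(2/\delta)\rceil)/\delta$.
4. A mode supported on $\{0,\dots,t\}$ can be evaluated in $O(t^2\log(n+1))$ operations. The best mixture of $N$ evaluated modes can be found in $O(N\log N)$ operations.

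The case $r=0$ is explicit. The first two facts handle large $t$ and $t<t_0$. In the remaining range, $t$ is polynomial in $1/\varepsilon$ and Theorem 2 applies.

Take an optimal solution of (2). Round $np$ and $ntx$ up to multiples of $\varepsilon(1-\delta)t$, capping $p$ and $x$ at one. This does not reduce the success probability, and it adds at most $\varepsilon(1-\delta)t\le\varepsilon\Lambda(\delta)$ to the cost. By the third fact, only $O(1/\varepsilon)$ such modes need to be considered. The fourth fact gives the running time. ∎
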